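# Path Copying Is Optimal for Split and Join on Space-Bounded Purely-Functional Collections

Claude

*Autonomous unpublished manuscript*

## Abstract

Purely-functional libraries for sets, maps and sequences build their operations from `split` and `join`, and these primitives copy paths of $O(\log n)$ nodes. PaC-trees compress each version almost to the size of an array, but they still copy the path.

This paper shows that the logarithmic cost cannot be avoided without keeping enormous amounts of garbage alive. We assume strict evaluation, immutable records of any length, unforgeable pointers, no global state, and words of at most $\sqrt n$ bits. Keys may be encoded arbitrarily, and reading is free. If every set of at most $n$ keys occupies at most $2^{\sqrt n}$ words, then some `split` or `join` allocates $\Omega(\log n)$ words in expectation, however slow the queries are. For maps with opaque values, any finite size bound suffices.

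If sizes are polynomial, or if searches take $O(\log n)$ worst-case time, the bound also holds amortized over a polynomially long history in which no set is used twice. For sequences stored in $n+O(n/B)$ words, with $B\le\sqrt n$ and words of at least $7\log n$ bits, the worst-case bound $O(B+\log n)$ of PaC-trees is optimal.

## 1 Introduction

A functional collection never changes once it is built, so snapshots are free and parallel readers need no locks. In exchange, every update must allocate memory. The PAM library [18] implements sets, maps and sequences as balanced trees on top of `split` and `join`. Each call copies $O(\log n)$ nodes.

Dhulipala, Blelloch, Gu and Sun [7] reduced the space of one version by storing the leaves in compressed blocks of about $B$ entries. Their PaC-trees use only $O(n/B+B)$ words more than an encoded array. The space per operation did not fall: it is $O(B+\log n)$. This is the cost of each additional snapshot, and it is the traffic seen by the allocator. Can a better representation compress the path as well as the leaves?

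The usual explanation for the logarithm is that searches must be fast. With mutation, this explanation is complete: a sorted linked list has linear size and is split or joined with $O(1)$ writes. One might expect a similar saving in the functional setting, by recording cuts in small nodes and occasionally rebuilding to discard the garbage.

We show that no such scheme works. The logarithm is needed just to make discarded data unreachable. Table 1 summarizes the bounds, all of which are in the model of Section 3.

| Guarantee for collections of at most $n$ entries | Words allocated by `split` or `join` | Source |
|---|---|---|
| None | $O(1)$ | store the expression |
| Size at most $2^{\sqrt n}$ | $\Omega(\log n)$ expected, for some call | Theorem 1 |
| Any finite size bound, opaque values | $\Omega(\log n)$ expected, for some call | Theorem 1 |
| Size at most $n^\lambda$ | $\Omega(\log n/\log\lambda)$ amortized | Theorem 2 |
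| `find` opens at most $\lambda\log n$ records | $\Omega(\log n/\log\lambda)$ amortized | Theorem 2 |
| Sequences of size $n+O(n/B)$ | $\Theta(B+\log n)$ worst case | Corollary 3, [7] |

**Table 1.** Allocation per operation. Here $2\le\lambda\le n^{1/30}$ and $B\le\sqrt n$. The last row needs words of at least $7\log n$ bits.

The paper contributes the following.

- An $\Omega(\log n)$ allocation bound that allows arbitrary encodings and assumes nothing about query time. Its hard history comes from a fixed-point theorem, and we do not bound its length.
- An amortized bound on a short history in which every set is consumed at most once. On that history, saving more than a factor $O(\log\lambda)$ forces both size above $n^\lambda$ and search cost above $\lambda\log n$.
- The optimality of both terms in the bound of PaC-trees for splitting and appending sequences.

## 2 Related Work

Path copying is the standard way to make a search tree persistent [15]. Blelloch, Ferizovic and Sun [5] developed parallel set algorithms from `join`, and PAM and PaC-trees follow this design. Driscoll et al. [8] obtain persistent search trees with $O(1)$ space per point update, using mutation. Kaplan and Tarjan [14] catenate purely-functional deques in $O(1)$ time, without splitting in the middle.

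Pătraşcu and Demaine [16] proved logarithmic cell-probe bounds for cutting and linking paths. Gawrychowski et al. [11] showed that one of concatenation, splitting and equality testing on strings takes $\Omega(\log n)$ time. These bounds charge for reads and need fast queries. Pippenger [17] separated pure from impure Lisp by a logarithmic factor in time, for an online problem on atomic symbols. The space bound of Fiat and Kaplan [10] for confluent persistence uses structures that grow exponentially by merging with themselves. Our sets never exceed $n$ keys.

The closest results concern string compression. Bille et al. [4] show that the smallest grammar of a string can be $\Theta(\log n)$ times larger than its LZ77 parse. A grammar corresponds to a heap of concatenation nodes with no garbage at all. Shibata and Fujie [19] give tight bounds on the price of limiting the height of an LZ-like encoding. The search-cost part of Theorem 2 is a counterpart of their trade-off for arbitrary functional representations. Our size bounds cover representations that may hold garbage, have any height, and re-encode their contents. We know of no earlier allocation bound for `split` and `join` at this generality.

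Several tools are borrowed. Bit-reversal instances are familiar from Wilber [20] and from [16]. Forcing unique paths by convexity follows Hesse [13] and Coppersmith and Elkin [6]. Counting paths with a stationary random walk follows Alon, Hoory and Linial [3]. The fixed point in Section 4 solves a recursive distributional equation in the sense of Aldous and Bandyopadhyay [2].

## 3 Preliminaries

Logarithms are base 2, $n$ is sufficiently large, and $[D]=\{0,\dots,D-1\}$.

**Interface.** The call `singleton`$(k)$ creates a set with one key. The call `split`$(S,k)$ returns two sets, the keys below $k$ and the remaining keys. The call `join`$(L,R)$ unites two sets when all of $L$ precedes all of $R$. The call `find`$(S,k)$ tests membership. The variants with a middle key [1, 5] simulate these with $O(1)$ calls.

An *$n$-history* is a finite sequence of calls to the first three operations, applied to earlier results. Its keys lie in $[2n]$ and its sets have at most $n$ keys. A history does not depend on the coins of the implementation.

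**Functional data structures.** The heap consists of immutable *records*, which are nonempty arrays of words. A word holds a pointer or $w$ bits of data, where $\log(2n)\le w\le\sqrt n$. Pointers can be copied, followed and tested for equality. They cannot be converted to or from data.

A set is a pointer to a *root record*. An operation sees only the records reachable from its arguments. It may read, compute, use scratch space and toss fresh coins for free. Its cost is the number of words it adds to the heap. At a cost of $O(1)$ extra words, we assume that every result has a new root record.

The *size* of a record is the number of words reachable from it, including its own. The size of a set is that of its root. The procedure `find` is deterministic and always correct. It *opens* a record when it inspects it.

In a map with *opaque values*, each `singleton` supplies a value record that can be neither read nor duplicated, and `find` returns a pointer to it.

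The model allows blocked leaves, wide nodes and any compression of the keys. It excludes memoized lazy evaluation, pointer arithmetic, and global state such as a hash-consing table.

**Hard sets.** Let $D=2^d$ be the largest power of two with $D^{10}\le n$, and let $m=D^9$. A string $Z\in\{0,1\}^{Dm}$ defines the *hard set* $\{2j+Z_j\}$. For $x\in[D]$, *piece $x$* consists of the $m$ positions $j$ with $\lfloor j/m\rfloor=x$. Splitting at *threshold* $k\in[D]$ means splitting at key $2km$. This separates the pieces $x<k$ from the pieces $x\ge k$.

The next lemma handles arbitrary encodings. A piece is too large to copy cheaply, so a set must keep a path of pointers to the place where the piece was stored.

**Lemma 3.1.** *Consider a random representation of a hard set whose piece $x$ is a uniform string $Y\in\{0,1\}^m$. Suppose the heap is divided into old, new and side records. The root is new, side records point only to side records, and the side heap is independent of $Y$. With probability at least $1-2^{-m/2}$, the following holds. If the new records have at most $D^3$ words and there are at most $2^{2\sqrt n}$ side records, then some `find` in piece $x$ opens an old record.*

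*Proof.* Condition on the side heap and number its records. If no `find` in the piece opens an old record, then the new records determine $Y$, since we can run `find` on each key $2j$.

Describe a data word by its bits, and a pointer by the kind and number of its target. Old targets are numbered in order of first appearance. Including record boundaries, this takes $O(D^3\sqrt n)=O(D^8)$ bits. Hence at most $2^{m/2}$ values of $Y$ can violate the statement. ∎

## 4 Collections of Bounded Size

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. Suppose that, in the model of Section 3, every set in every $n$-history has size at most $2^{\sqrt n}$. Then some `split` or `join` in some $n$-history allocates at least $\delta\log n$ words in expectation. For maps with opaque values, $2^{\sqrt n}$ can be replaced by any finite bound.*

The idea is as follows. If operations create few pointers, then at some time scale old data must be reached through long chains of short pointers. Sizes decrease along a chain, so nearby records on it have almost the same rank by size. The keys served by one pointer soon branch into operands that were built independently, and independent operands rarely offer records of the same rank.

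Suppose the theorem fails. A *splice* of two hard sets splits both at a uniform threshold and joins the lower part of the first to the upper part of the second. In any history its expected cost is at most $u=3\delta\log n$.

### 4.1 A stationary history

A *state* is the isomorphism type of the heap reachable from a hard set. The size bound implies that only finitely many states occur.

**Lemma 4.1.** *There is a distribution $\mu$ on states under which $Z$ is uniform, with the following property. Splicing two independent samples of $\mu$, stored in disjoint heaps, yields a sample of $\mu$ and has expected cost at most $u$.*

*Proof.* Consider finite mixtures of $n$-histories that end in a hard set with uniform $Z$. Each mixture induces a distribution on states. These distributions form a nonempty convex set $\mathcal P$.

Splicing two independent samples defines a quadratic map $\Phi$ on distributions. It sends $\mathcal P$ into itself, because we can run two independent mixtures and splice their results. By Brouwer's theorem, $\Phi$ has a fixed point $\mu$ in the closure of $\mathcal P$. The expected cost of a splice is a quadratic form with coefficients in $[0,\infty]$. It is at most $u$ on $\mathcal P$, and by lower semicontinuity also at $\mu$. ∎

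Take a complete binary tree of depth $3D$. Put independent samples of $\mu$ at its leaves, and splice at each internal node with a fresh threshold. A leaf *owns* the records of its sample. An internal node owns the records created by its splice. We use two properties throughout.

- *Stationarity.* Every node has a state of law $\mu$. Thus the first $j$ levels below a node of height at least $j$, together with the states that feed them, have the same law for every such node.
- *Independence.* A subtree is independent of disjoint subtrees and of the thresholds above it.

Whenever we count the pointers of a node, that node has depth less than $3D/2$, so stationarity applies.

The *trail* of piece $x$ from a node goes left when $x$ is below the current threshold, and right otherwise. Write $y_0,y_1,\dots$ for the trail from the root. Its *step $\alpha$* goes from $y_\alpha$ to $y_{\alpha+1}$.

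The thresholds on a trail are independent and uniform. So $j$ given thresholds on it fail to separate $x$ from $x'$ with probability $K_j(x,x')=(1-|x-x'|/D)^j$. For $1\le j\le D$,

$$\frac1D\sum_{x'}K_j(x,x')\le\frac1D+\frac2{j+1}\le\frac3j. \tag{1}$$

### 4.2 Routes

A *route* for $x$ is a path of pointers from the root record of $y_0$ to a record owned in the subtree of $y_D$. It stops at the first such record. All its earlier records are owned by trail nodes, so each step $\alpha<D$ is *covered* by exactly one of its pointers.

For each $x$, a route exists with probability at least $0.9$. To see this, condition on the thresholds of $y_0,\dots,y_{D-1}$ and apply Lemma 3.1:

- The records of those $D$ nodes are new.
- The records in the subtree of $y_D$ are old.
- The records reachable from the $D$ children off the trail are side records. There are at most $D2^{\sqrt n}$ of them.

Unconditionally, the new records have at most $uD$ words in expectation. They therefore exceed $D^3$ words with probability $o(1)$.

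With opaque values a route always exists, because the values of piece $x$ belong to the subtree of $y_D$. The rest of the proof does not use the size bound. Fix one route whenever there is one.

We ignore pointers whose source and target have the same owner. For every other pointer $e$, define the following.

- Its *length* $\ell(e)$ is the distance between the two owners, capped at $D/2$.
- Its *class* is $\lfloor\log\ell(e)\rfloor\in[d]$.
- Its *weight* $\theta(e)$ is the size of its target.
- It *fits* $x$ if the trail of $x$ from the owner of $e$ takes the first $\ell(e)$ steps toward the owner of the target. The pieces it fits form an interval $I(e)$.

Weights strictly decrease along a route. A pointer on the route for $x$ that is owned at depth less than $D/2$ fits $x$.

Let $u_t$ be the expected number of class-$t$ pointers owned by a node, so that $\sum_tu_t\le u$. Since $\sum_{j\in\mathbb Z}2^{-|j|/40}\le120$, averaging gives an $s\in[d]$ with

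$$\sum_t u_t2^{-|t-s|/40}\le\varepsilon,\qquad\text{where }\varepsilon=120u/d. \tag{2}$$

Set
$$H=2^s,\qquad \kappa=15000,\qquad \kappa_t=\kappa2^{|t-s|/40},\qquad b_t=\kappa_tu_t.$$
A class-$t$ pointer is *narrow* if $|I(e)|\le\kappa_tD/2^t$. For uniform $x$, a node therefore owns at most $b_t/2^t$ narrow class-$t$ pointers that fit $x$, in expectation.

Choose $x\in[D]$ and $\alpha\in[H]$ uniformly. Let $p_t$ be the probability that the route exists and covers step $\alpha$ with a narrow class-$t$ pointer.

**Lemma 4.2.** *We have $\sum_tp_t\ge0.8$ and $p_t\le2b_t\min(1,2^{s-t})$.*

*Proof.* Suppose a class-$t$ pointer $e$ covers step $\alpha$. Its first $\ell(e)$ steps include $\lceil2^t/2\rceil$ consecutive steps that start or end with step $\alpha$. For either window, (1) shows that at most $6D/2^t$ pieces agree with $x$ on its thresholds, in expectation. These pieces include $I(e)$.

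By Markov's inequality, step $\alpha$ is covered by a class-$t$ pointer that is not narrow with probability at most $12/\kappa_t$. These bounds sum to less than $0.1$, which proves the first claim.

For the second claim, at most $\min(H,2^{t+1})$ trail nodes can own a class-$t$ pointer covering step $\alpha$. Each contributes at most $b_t/2^t$. ∎

### 4.3 Short pointers cannot carry a route far

**Lemma 4.3.** *For $t\le s$, we have $p_t\le23(1+b_t)\,2^{-(s-t)/14}$.*

*Proof.* In this proof, "pointer" means a narrow class-$t$ pointer. Put
$$\ell=2^t,\quad b=b_t,\quad R=H/\ell,\quad g=\lfloor R^{1/7}\rfloor,\quad L=g^2\ell,\quad\eta=g^{-5}\ell^{-2}.$$

Let $\nu_x(\theta)$ be the expected number of pointers of weight $\theta$ that are owned by a given node and fit $x$. Regard $\nu_x$ as a measure on weights, and let
$$\tilde\nu_x=\frac1D\sum_{x'}K_\ell(x,x')\,\nu_{x'}.$$
Writing $|\cdot|$ for total mass, narrowness and (1) give
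$$\mathbb E_x|\nu_x|\le b/\ell,\qquad\mathbb E_x|\tilde\nu_x|\le3b/\ell^2. \tag{3}$$

Call $x$ *smooth at $y$* if two pointers $e,e'$ that fit $x$ are owned on its trail from $y$, and they satisfy these conditions:

1. The owner of $e$ is at distance less than $\ell$ from $y$.
2. The owner of $e'$ is at distance in $[g\ell,L+\ell)$ from $y$.
3. We have $\theta(e')\le\theta(e)$ and $\tilde\nu_x([\theta(e'),\theta(e)])\le\eta$.

Let $\pi$ be the probability that a uniform piece is smooth at $y$. By stationarity it does not depend on $y$. We first show that $\pi$ is small, and then that a long chain needs many smooth positions.

**Few pointers can play the role of $e$.** Fix $j<\ell$. The trails from $y$ partition the pieces into intervals, according to the node reached after $j$ steps. This partition is independent of the subtrees of those nodes.

Two adjacent pieces are separated with probability at most $j/D$. So an interval of at most $\kappa_tD/\ell$ pieces meets at most $1+\kappa_t\le2\kappa_t$ parts in expectation. By stationarity, the expected number of pointers at distance $j$ that fit a piece reaching their owner is at most $2\kappa_tu_t=2b$. Summing over $j$, there are at most $2b\ell$ candidates for $e$ in expectation.

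**Few pairs of pieces share one.** For each smooth piece, choose one witness $(e,e')$. Let $x,x'$ be independent uniform pieces, and suppose they choose the same $e$. Then their trails share the first $\ell$ steps. By (1), they share the first $g\ell$ steps with probability at most $3/(g\ell)$.

Otherwise the trails part at a step in $[\ell,g\ell)$, and their second pointers are owned in disjoint subtrees. Let the weights of these pointers be $\theta$ and $\theta'$. Losing a factor of two by symmetry, assume $\theta\le\theta'$. Since $\theta'\le\theta(e)$, it lies in
$$J_x(\theta)=\{\theta''\ge\theta:\ \tilde\nu_x([\theta,\theta''])\le\eta\},$$
and this set has $\tilde\nu_x$-measure at most $\eta$.

Condition on $x$, $x'$ and the thresholds down to the parting node. The two subtrees below that node are independent, and each second pointer has at most $L$ possible owners. The expected number of suitable pairs of second pointers is therefore at most $L^2\sum_\theta\nu_x(\theta)\,\nu_{x'}(J_x(\theta))$. Hence this case has probability at most
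$$\frac{2L^2}{D^2}\sum_{x,x'}K_\ell(x,x')\sum_\theta\nu_x(\theta)\,\nu_{x'}(J_x(\theta))
=\frac{2L^2}{D}\sum_{x,\theta}\nu_x(\theta)\,\tilde\nu_x(J_x(\theta))
\le\frac{2L^2\eta b}{\ell}=\frac{2b}{g\ell}.$$

Let $f_e$ be the fraction of pieces that choose $e$. We have shown that $\mathbb E\sum_ef_e^2\le(3+2b)/(g\ell)$. Cauchy–Schwarz over the candidates gives
$$\pi=\mathbb E\sum_ef_e\le\sqrt{2b\ell\cdot\frac{3+2b}{g\ell}}\le\frac{2(1+b)}{\sqrt g}. \tag{4}$$

**A long chain is mostly smooth.** Let $e_1,\dots,e_X$ be the pointers of the route for $x$ that are owned at depths $a_1<\dots<a_X<H$. Put $X=0$ if there is no route. Consecutive depths differ by at least $\ell$. Discard an index $j$ in three cases.

- If $j>X-g$. This discards at most $g$ indices.
- If $a_{j+g}-a_j>L$. These differences sum to at most $gH$, so this discards at most $gH/L=R/g$ indices.
- If $\tilde\nu_x([\theta(e_{j+g}),\theta(e_j)])>\eta$. Weights strictly decrease, so each value lies in at most $g+1$ of these intervals. This discards at most $2g|\tilde\nu_x|/\eta$ indices, which by (3) is at most $6bg^6$ in expectation.

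For a remaining index $j$, the pair $(e_j,e_{j+g})$ shows that $x$ is smooth at the trail node of depth $\ell\lfloor a_j/\ell\rfloor$. Different indices give different nodes. There are $R$ such nodes, and $x$ is smooth at each with probability $\pi$. Using $R\ge g^7$ and (4),
$$\frac{\mathbb EX}{R}\le\frac gR+\frac1g+\frac{6bg^6}{R}+\pi\le\frac{8(1+b)}{\sqrt g}.$$

Each pointer covers at most $2\ell$ of the steps in $[H]$, so $p_t\le2\,\mathbb EX/R$. Since $g\ge R^{1/7}/2$, the lemma follows. ∎

We can now finish the argument.

*Proof of Theorem 1.* By (2), we have $b_t\le\kappa\varepsilon2^{|t-s|/20}$. When $\kappa\varepsilon\le1$, Lemmas 4.2 and 4.3 give
$$0.8\le\sum_tp_t\le\sum_{j\in\mathbb Z}\min\left(2\kappa\varepsilon\,2^{|j|/20},\ 46\cdot2^{|j|/20-|j|/14}\right).$$
The right side depends only on $\varepsilon$, and by dominated convergence it tends to zero with $\varepsilon$. But $\varepsilon=360\delta\log n/d=O(\delta)$. For a small enough absolute constant $\delta$, this is a contradiction. ∎

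Repeating the expensive call on the same arguments shows that amortization does not help when sets may be reused.

## 5 Short Histories

Theorem 1 leaves open whether the expensive call can be postponed for a very long time. It also leaves open whether the cost can be amortized when no set is reused. For polynomial sizes, the next theorem excludes both.

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. For $2\le\lambda\le n^{1/30}$, there is a random $n$-history of $N=n^{O(\lambda)}$ operations that uses each set as an argument at most once. For every implementation in the model of Section 3, with probability at least $1-1/n$, either at least $\delta N\log n/\log\lambda$ words are allocated, or both of the following hold:*

*(a) Some set has size more than $n^\lambda$.*

*(b) On some set, some `find` opens more than $\lambda\log n$ records.*

*The operations may also share random bits and know their positions in the history.*

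The proof finds many pointers at which routes from different sets meet. Switching between routes at these pointers produces exponentially many paths. We design the history so that these paths lead to many different records.

### 5.1 The history

**Thresholds.** Let $T=D^{10}$. For $1\le j\le T$, let $k_j$ be the $d$-bit reversal of $j\bmod D$. The *label* of piece $x$ in layer $j$ is $1$ if $x\ge k_j$, and $0$ otherwise.

Any $2^s\le D$ consecutive thresholds have exactly one member in each dyadic interval of length $D/2^s$. This gives the following fact.

> (∗) For $1\le\ell\le D$, the pieces with given labels in $\ell$ consecutive layers form an interval of fewer than $4D/\ell$ pieces.

**Stages.** Let $\Lambda$ be the power of two in $[64\lambda,128\lambda)$. Put $d'=\lfloor d/2\rfloor$ and $M=\Lambda d'$. Relative to a top layer $i>D/2$, layer $i-\alpha$ has *age* $\alpha$.

For each $s\in[d']$, cut the ages $[\Lambda2^s,\Lambda2^{s+1})$ into $\Lambda$ *stages* of $2^s$ layers. Number the stages $1,\dots,M$ by increasing age. Stage $c$ has $2^{s_c}$ layers and begins at age $\alpha_c$. All these ages are below $D/2$, since $\Lambda\le\sqrt D/2$.

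A sequence of pieces $x_0,\dots,x_M$ defines a *label string* $\beta\in\{0,1\}^i$. It uses the labels of $x_0$ at ages below $\Lambda$, those of $x_c$ in stage $c$, and those of $x_M$ in all lower layers. Put
$$\Delta_c=\lfloor x_c2^{s_c}/D\rfloor-\lfloor x_{c-1}2^{s_c}/D\rfloor.$$
A string is *tame* if it comes from a sequence with $\sum_c\log(1+|\Delta_c|)\le6M$.

**Lemma 5.1.** *For some $r=O(M)$ there are $\xi_1,\dots,\xi_T\in\mathbb Z_2^r$ such that, for each top layer, the map $\beta\mapsto\sum_j\beta_j\xi_j$ is injective on tame strings.*

*Proof.* From $x_M$ and the differences $\Delta_c$ we recover the top $s_c$ bits of every $x_c$. This works backward from $c=M$, since $s_c$ is nondecreasing. These bits determine all labels of stage $c$ but one.

Elias codes [9] describe the differences in $O(M)$ bits. The piece $x_M$, the missing labels and the first $\Lambda$ labels take $d+M+\Lambda=O(M)$ more bits. So each top layer has $2^{O(M)}$ tame strings.

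For independent uniform $\xi_j$, two distinct strings collide with probability $2^{-r}$. Since $\log T=O(M)$, a union bound proves the lemma. ∎

**Operations.** Let
$$G=\mathbb Z_{T+1}\times\mathbb Z_{DT+1}\times\mathbb Z_2^r,\qquad z_j=(1,k_j,\xi_j)\in G.$$
For each $p\in G$, build an independent uniform hard set $V(0,p)$ by joining singletons. Then, for $j=1,\dots,T$, split every $V(j-1,p)$ at threshold $k_j$. Let $V(j,p)$ be the join of the lower part of $V(j-1,p)$ and the upper part of $V(j-1,p+z_j)$. Every set is used at most once, and $N\le4T|G|=n^{O(\lambda)}$.

Node $(j,p)$ *owns* the records made while building and splitting $V(j,p)$. It has an arc labeled $0$ to $(j-1,p)$ and an arc labeled $1$ to $(j-1,p+z_j)$. Pointers lead only to records of nodes reachable along arcs. The *trail* of $(v,x)$ follows the labels of $x$ from node $v$ to its *source* in layer $0$. For fixed $x$, the trails form a bijection between any two layers.

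**Lemma 5.2.** *If $y$ lies on the trail of $(v,x)$, then the trail is the only path from $v$ to $y$.*

*Proof.* Let $\beta$ be the labels of the trail between the two nodes, and $\beta'$ those of any path between them. The first two moduli exceed all possible sums. Hence $\sum\beta_j=\sum\beta'_j$ and $\sum\beta_jk_j=\sum\beta'_jk_j$ as integers, and so
$$\sum_j(\beta_j-\beta'_j)\left(x+\tfrac12-k_j\right)=0.$$
Every term with $\beta_j\ne\beta'_j$ is positive. Therefore $\beta=\beta'$. ∎

### 5.2 Junctions

Cut layers $1,\dots,T$ into *phases* of $D$ layers. Let $v$ lie in the phase $(i_0,i_0+D]$, and let $x$ be a piece. Classify the records of nodes reachable from $v$ as follows.

- Records of trail nodes above layer $i_0$ are new.
- Records of the remaining trail nodes are old.
- Records of nodes off the trail are side records.

By Lemma 5.2, a side node reaches no trail node. Thus side records point only to side records and are independent of the source's data, so Lemma 3.1 applies. A union bound shows that, with probability at least $1-1/n$, its conclusion holds for all $(v,x)$.

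Fix such an outcome, and suppose fewer than $\delta N\log n/\log\lambda$ words are allocated. This number is less than $2^{2\sqrt n}$. For small enough $\delta$, some phase owns at most $u|G|D$ words, where
$$u=\frac{4\delta\log n}{\log\lambda}\le\frac{d'}{1000\log\Lambda}. \tag{5}$$
Fix this phase, and consider a layer $i$ in its upper half.

Let $\Omega_i$ be the set of pairs $(v,x)$, with $v$ in layer $i$, whose new records have at most $D^3$ words. The average over all pairs in layer $i$ is at most $uD$, so $|\Omega_i|\ge|G|D/2$.

For each $\omega=(v,x)\in\Omega_i$, some `find` opens an old record. Let the *route* of $\omega$ be a shortest pointer path from the root of $V(v)$ to an old record. By Lemma 5.2, all its records are owned on the trail.

A pointer from layer $a$ of the phase to layer $a'<a$ *covers* the layers in $(\max(a',i_0),a]$. Its length $\ell(e)$ is the number of these layers. Let $e_c(\omega)$ be the pointer of the route of $\omega$ that covers layer $i-\alpha_c$.

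The *load* of $e$ at $(i,c)$ is the number of $\omega\in\Omega_i$ with $e_c(\omega)=e$. These pairs have distinct pieces, since the piece and the owner of $e$ determine $v$. By Lemma 5.2, their trails coincide on the layers covered by $e$. By (∗), their pieces lie in an interval of fewer than $4D/\ell(e)$ pieces.

Call $e$ a *junction* at $(i,c)$ if its load is at least $8D/\sqrt{2^{s_c}\ell(e)}$. Its *gain* is $q=\log(2^{s_c}/\ell(e))$. Comparing the two bounds on the load shows that $2\le q\le d'$.

**Lemma 5.3.** *For some layer $i$, the pointer $e_c(\omega)$ is a junction for at least $4/5$ of all pairs $(\omega,c)$ with $\omega\in\Omega_i$.*

*Proof.* We count the triples $(i,\omega,c)$ for which it is not. Fix a pointer of length $\ell$ and a stage with $2^s$ layers. The pointer must cover layer $i-\alpha_c$ and be owned no higher than layer $i$. This leaves at most $\min(\ell,\Lambda2^{s+1})$ choices of $i$.

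If it is not a junction, its load is at most $D\min(4/\ell,\,8/\sqrt{2^s\ell})$. Summing over all stages, one pointer contributes at most
$$\Lambda D\sum_s\min\left(\frac{8\Lambda2^s}{\ell},\ 4,\ 8\sqrt{\frac{\ell}{2^s}}\right)\le\Lambda D\,(16+4\log\Lambda+28)\le48\Lambda D\log\Lambda.$$

There are at most $u|G|D$ pointers, and at least $|G|D^2M/4$ triples in all. The fraction of triples without a junction is thus at most $192u\log\Lambda/d'$. By (5), this is below $1/5$. ∎

We now prove the theorem, using this layer $i$. Note that $M\ge32\lambda(d-1)$ and $\log n<10(d+1)$.

*Proof of Theorem 2.* **Search cost.** A junction at stage $c$ has length at most $2^{s_c}/4$, so it does not cover the first layer of any later stage. The junctions on one route are therefore distinct, and some route has at least $4M/5$ pointers. Routes are shortest paths, so some `find` opens at least $4M/5>\lambda\log n$ records.

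**Size.** Choose $\omega_0$ uniformly from $\Omega_i$. For $c=1,\dots,M$, look at $e=e_c(\omega_{c-1})$. If it is a junction, choose $\omega_c$ uniformly among the pairs with $e_c(\omega_c)=e$. Otherwise set $\omega_c=\omega_{c-1}$.

Each step preserves the uniform distribution. By Lemma 5.3 and Markov's inequality, with probability at least $1/2$ the walk meets at least $M/2$ junctions. Its total gain is then at least $M$.

Say that the walk *succeeds* if its total gain reaches $M$. Stop it at the first stage $\tau$ where this happens, and put $\omega_c=\omega_\tau$ afterward. Fix a starting node $v$ from which the walk succeeds with probability at least $1/2$. Let $x_c$ be the piece of $\omega_c$, and let $\beta$ be the label string of $x_0,\dots,x_M$.

First, a successful walk has a tame string. At a junction of gain $q$, we have $|x_c-x_{c-1}|<4D/\ell(e)$. Hence $\log(1+|\Delta_c|)\le q+3\le3q$. At all other stages $\Delta_c=0$. The total gain up to $\tau$ is at most $M+d'\le2M$.

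Second, no string is likely. At a junction of gain $q$, condition on the past. By (∗), the new piece has prescribed labels in stage $c$ with probability at most
$$\frac{4D/2^{s_c}}{8D/\sqrt{2^{s_c}\ell(e)}}\le2^{-q/2}.$$
Fix a string $\beta^*$. At each junction until the walk stops, multiply a running product by $2^{q/2}$ if the labels of that stage match $\beta^*$, and by zero otherwise. The product starts at $1$ and is a supermartingale. It is at least $2^{M/2}$ if the walk succeeds with string $\beta^*$. That event therefore has probability at most $2^{-M/2}$.

It follows that successful walks from $v$ produce at least $2^{M/2-1}$ distinct tame strings. By Lemma 5.1, the paths from $v$ with these labels end at distinct sources.

Finally, each walk gives a path in the heap. Start along the route of $\omega_0$. At each stage $c$, switch to the route of $\omega_c$ at the pointer the two routes share. This leads from the root of $V(v)$ to an old record owned on the trail of $\omega_\tau$.

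The two trails coincide at each switch, so the path from $v$ labeled $\beta$ ends at the source of $\omega_\tau$. That source is determined by the record's owner and the piece $x_\tau$. Hence one record accounts for at most $D$ sources. The size of $V(v)$ is at least $2^{M/2-1}/D>n^\lambda$. ∎

On this history, mutable linked lists use linear size and $O(1)$ writes per operation. Part (a) is therefore a cost of immutability.

## 6 Application to PaC-Trees

Both theorems hold for sequences. Store $Z$ itself, split by position, and replace `join` and `find` by `append` and `nth`.

Without encoding, a PaC-tree stores a sequence of $n$ words in $n+O(n/B+B)$ words. It splits and appends with $O(B+\log n)$ work [7]. Theorem 1 accounts for the second term, and a counting argument accounts for the first.

**Corollary 3.** *Let $1\le B\le\sqrt n$ and $7\log n\le w\le\sqrt n$. Suppose that, in the model of Section 3, every sequence of at most $n$ words has size at most $n+O(n/B)$. Then the worst-case allocation of `singleton`, `split` and `append` is $\Omega(B+\log n)$ words.*

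*Proof.* Theorem 1 gives $\Omega(\log n)$. Write the size bound as $n+E$. We show that some record has at least $(n-1)/(2E+3)=\Omega(B)$ words. This is trivial unless $E\le n$.

Build each sequence of length $n$ by appending singletons. Suppose its representation has $P$ pointers and $Q$ data words. It then has at most $P+1$ records.

The representation has a prefix-free description consisting of its data words and at most $3P+4$ integers bounded by $2n$. The integers are three counts, the record lengths, and the positions and targets of the pointers. Each takes at most $w/6$ bits.

There are $2^{nw}$ sequences, so one of them has $Q+P/2+1\ge n$. Together with $P+Q\le n+E$, this gives $P\le2E+2$. Thus at least $n-1$ words lie in at most $2E+3$ records. The largest of these was allocated by a single operation. ∎

## 7 Conclusion

We have shown that path copying allocates an asymptotically optimal number of words for `split` and `join`, in the strict purely-functional model with opaque pointers.

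- A size bound of $2^{\sqrt n}$ forces $\Omega(\log n)$ allocation, whatever the query time.
- With polynomial size or logarithmic search, the bound survives amortization on polynomially long histories without reuse.
- For sequences, under the conditions of Corollary 3, the trade-off that PaC-trees offer through $B$ is optimal.

We do not know whether the factor $\log\lambda$ in Theorem 2 is necessary for part (a). It also remains to treat memoized lazy evaluation, as used by finger trees [12], and representations that compute with addresses.
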